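\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\PROB}{\mathbb P}
\newcommand{\EXP}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\textup{err}}
\newcommand{\emperr}{\widehat{\textup{err}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ddim}{ddim}

\begin{document}

\title{Dimension-Free Weighted Nearest Neighbor Condensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known margin bounds for nearest neighbor condensing are exponential in the dimension. We show that weighted distances remove the dimension altogether. Every $n$-point Euclidean sample of unit diameter and linear margin $\gamma$ has a consistent weighted subset of size $O(n^{1-c\gamma^2/\ln(4/\gamma)})$, which can be found from the distances in time $O(n^2\log n)$. A similar bound holds when the labels depend on a few unknown directions and all other coordinates are adversarial. On such samples, unweighted condensing and ball covers may need half of the points.

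The exponent is optimal up to the logarithm, and is $1-\Theta(\gamma^2)$ when the classes are a constant distance apart. We also obtain a nearly minimax, dimension-free rate of Bayes consistency under label noise, and show that linear margin implies dimension-free condensing in $\ell_p$ exactly when $1<p\le2$.
\end{abstract}

\section{Introduction}

The nearest neighbor (NN) rule of \citet{FH} answers a query with the label of the closest sample point. To save space, \citet{Hart} proposed keeping only a \emph{consistent} subset, on which the rule still labels the whole sample correctly. The main general guarantee for this condensing problem is due to \citet{GKN}. If the sample has unit diameter and doubling dimension $\ddim$, and its classes are at distance $\delta$, then a $\delta$-net is consistent and has at most $\lceil1/\delta\rceil^{\ddim+1}$ points. This says nothing once the dimension reaches $\log_2 n$. For linear classifiers a margin assumption makes the dimension irrelevant, but nearest neighbor condensing has had no such principle.

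\citet{GSW} introduced the weighted distance nearest neighbor (WNN) rule, in which the distance to each retained point is divided by a weight. They constructed a planar sample on which weights reduce the condensed set from $\Theta(n)$ points to two, and showed that weights cost little in generalization. Their work raises a basic question: beyond specially built examples, on which data do weights help?

\paragraph{Our Contribution}
We prove that weights condense \emph{every} large-margin Euclidean sample by a polynomial factor, whatever its dimension (Theorem~\ref{thm:main}). For linear margin $\gamma$, the condensed set has at most
\[
23\,n^{1-\gamma^2/(8\ln(4/\gamma))}
\]
points. If a small fixed fraction of the sample may be misclassified, then the size depends on neither $n$ nor the dimension. Nothing is assumed about how the sample was generated. The theorem also covers labels given by a wide two-layer network, and labels that depend on a few directions hidden among irrelevant ones. Both the NN rule and the ball covers used by existing WNN heuristics can require $n/2$ points even when $\gamma=1/2$ (Lemma~\ref{lem:hub}).

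We then show that no choice of points and weights does much better (Theorem~\ref{thm:lower}). For samples of linear margin $\gamma$ whose classes are at distance at least $1/3$, the worst-case size is $n^{1-\Theta(\gamma^2)}$.

The algorithm (Section~\ref{sec:alg}) does not look for the separating directions, and its main stage does not read the labels. It produces random weights under which most points are close to their weighted nearest neighbor along any prescribed direction, even if they are far from it in norm (Theorem~\ref{thm:thin}). With noisy labels, a majority vote in each cell competes with every large-margin predictor, and is Bayes consistent at a nearly minimax dimension-free rate (Theorem~\ref{thm:bayes}).

Finally, in Section~\ref{sec:lp} we determine the $\ell_p$ norms for which dimension-free condensing is possible.

\subsection{Related Work}

Minimum consistent subsets are NP-hard to find \citep{Wilfong} and to approximate \citep{GKN}. Further size bounds were obtained by \citet{FM}, and joint error and compression rates by \citet{KW}; these too deteriorate with the dimension. \citet{Chr} bounded the output of Hart's heuristic by a perceptron argument, using the margin of a kernel narrow enough to imitate the NN rule. By Lemma~\ref{lem:hub}, that bound can be linear in $n$ on samples of constant linear margin. For weighted condensing, \citet{GSW} gave a greedy ball cover heuristic, and \citet{SSL} gave a faster randomized version. To our knowledge, no dimension-free sublinear bound was known for either rule.

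\citet{GSW} proved Bayes consistency of their heuristic for noiseless labels, under regularity conditions. The prototype rules of \citet{HKSW} and \citet{GW} are Bayes consistent in all separable metric spaces. These results fix the distribution first, whereas our rates hold uniformly over distributions and dimensions.

One obstacle in high dimension is the presence of hubs, points that are close to almost everything \citep{RNI}. Rescaling distances is a known practical remedy \citep{SFSW}. The work closest to our method is that of \citet{LCK}. They proved that the doubly stochastic scaling \citep{Sinkhorn} of a Gaussian kernel cancels independent heteroskedastic noise as the dimension grows, provided that the noise has small variance in every direction. We use the same scaling with a different kernel, and need no noise model. We borrow two further devices. The Cauchy--Schwarz step in Lemma~\ref{lem:dom} is in the spirit of Gaussian domination \citep{FSS} and of the lattice inequalities of \citet{Ban}. The random weights form an exponential race, as in \citet{BNS} and \citet{LEG}.

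\subsection{Preliminaries}

\paragraph{Notation.}
A sample $S$ consists of $n$ points of $\R^N$, possibly repeated, with labels $l(x)$. The dimension $N$ is arbitrary and, until Section~\ref{sec:lp}, the norm is Euclidean. Thus finite subsets of Hilbert space, and distances induced by kernels, are included. \emph{All samples have diameter at most $1$}, and $\gamma,\delta\in(0,1]$. Points with different labels are \emph{enemies}. A binary sample has labels $\pm1$. For a positive semidefinite matrix $M$ we write $\|u\|_M^2=u^\top Mu$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\paragraph{VC bounds.}
We use the following standard facts about a binary class of VC dimension at most $m\ge1$ \citep{BEHW,DGL}. The class induces at most $(en/m)^m$ labelings of $n\ge m$ points. Next, put $\Delta=(m\ln n+\ln(1/\alpha))/n$. With probability at least $1-\alpha$ over $n\ge2$ i.i.d.\ examples, the true and empirical errors of every $h$ in the class satisfy $|\err(h)-\emperr(h)|\le C\sqrt\Delta$, and $\emperr(h)=0$ implies $\err(h)\le C\Delta$.

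\section{Nearest neighbor rules and margins}\label{sec:rules}

A \emph{weighted subset} $(T,w)$ is a nonempty set $T\subseteq S$ of \emph{prototypes} with weights $w:T\to(0,\infty)$. The weighted distance from $x$ to $p\in T$ is $\|x-p\|/w(p)$. The WNN rule returns the label of the prototype nearest in weighted distance, breaking ties by a fixed order. Equal weights give the NN rule.

As in \citet{GKN}, ties may not be used to achieve consistency: $(T,w)$ is \emph{correct} at $x\in S$ if all nearest prototypes of $x$ have label $l(x)$. It is \emph{consistent} if it is correct on all of $S$. Let $W(S)$ be the least size of a consistent weighted subset. A prototype is \emph{$\eps$-nearest} to $x$ if its weighted distance is at most $1+\eps$ times the minimum. If all such prototypes have label $l(x)$, then $(T,w)$ is \emph{$\eps$-robust} at $x$, and approximate search also returns the right label.

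Under the WNN rule, each error can be repaired with a single prototype.

\begin{lemma}\label{lem:repair}
Suppose that enemies in $S$ are at distance at least $\delta$. Add any points of $S\setminus T$ to $(T,w)$, each with weight $\frac\delta2\max w$. The result is correct at the added points, and wherever $(T,w)$ was correct.
\end{lemma}

\begin{proof}
Every sample point is within weighted distance $1/\max w$ of the heaviest prototype, and at weighted distance at least $2/\max w$ from every added enemy. So an added point is never nearest to one of its enemies. It is at distance $0$ from itself.
\end{proof}

We now define our margin condition. A pair $x,y$ is \emph{$(M,\gamma,\delta)$-split} if
\[
\|x-y\|_M\ge\gamma\|x-y\|\qquad\text{and}\qquad\|x-y\|\ge\delta .
\]
A sample, with any number of labels, is \emph{$(k,\gamma,\delta)$-separated} if there is a matrix $0\preceq M\preceq I$ with $\tr M\le k$ for which all pairs of enemies are $(M,\gamma,\delta)$-split. Since $\|x-y\|_M\le\|x-y\|\le1$, a pair is $(M,\gamma,\gamma)$-split whenever $\|x-y\|_M\ge\gamma$. This gives the following examples.

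\begin{itemize}[leftmargin=*]
\item \emph{Linear margin.} A binary sample has linear margin $\gamma$ if some unit vector $\theta$ satisfies $\ip\theta{x-y}\ge\gamma$ for all positive $x$ and negative $y$. It is then $(1,\gamma,\gamma)$-separated, with $M=\theta\theta^\top$. If enemies are at distance at least $\delta$, it is also $(1,\gamma,\delta)$-separated.
\item \emph{Irrelevant features.} If enemies remain $\gamma$ apart under an orthogonal projection $M$ of rank $k$, then the sample is $(k,\gamma,\gamma)$-separated.
\item \emph{Two-layer networks.} Let $f(x)=\sum_jc_j\sigma_j(\ip{\theta_j}x)$, with unit vectors $\theta_j$, $1$-Lipschitz functions $\sigma_j$, and $\sum_j|c_j|\le1$. By Cauchy--Schwarz, $|f(x)-f(y)|\le\|x-y\|_M$ for $M=\sum_j|c_j|\theta_j\theta_j^\top$. If $f$ differs by at least $\gamma$ on enemies, then the sample is $(1,\gamma,\gamma)$-separated, whatever the width.
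\end{itemize}

\section{Properties of weighted condensing in high dimension}\label{sec:properties}

In this section we state the main theorem, compare it with what the NN and ball cover rules can achieve, and show that it is close to optimal.

\subsection{Condensing bounds}

\begin{theorem}\label{thm:main}
Let $S$ be a $(k,\gamma,\delta)$-separated sample of $n$ points, in any dimension.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have
\[
W(S)\le16\cdot2^{k/2}\,n^{1-\beta},\qquad\text{where}\quad\beta=\frac{\gamma^2}{8\ln(4/\delta)} .
\]
Given only the distances, the labels and $\delta$, a randomized algorithm finds a consistent weighted subset of at most this expected size in $O(n^2\log n)$ real operations.
\item For every $\alpha\in(0,1)$, some weighted subset of size at most $(4/\delta)^{C(k+\ln(2/\alpha))/\gamma^2}$ is $(\gamma^2/8)$-robust at all but $\alpha n$ points of $S$.
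\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:alg}. \citet{GSW} showed that WNN generalizes both the NN rule and the \emph{ball cover} rule, which covers $S$ by balls that are centered at sample points and contain no enemy of their centers. Neither special case satisfies the theorem.

\begin{lemma}\label{lem:hub}
For every even $n$, there is an $n$-point sample of linear margin $1/2$ on which every consistent unweighted subset, and every ball cover, has more than $n/2$ points.
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_n$ be orthonormal. Take red points $\frac12e_0+\frac14e_i$ for $1\le i\le n/2$, and blue points $e_i/\sqrt2$ for $n/2<i\le n$. The vector $e_0$ gives the margin. The squared distance is $1/8$ between red points, $13/16$ between enemies, and $1$ between blue points. A consistent subset contains a red point, so it must contain all blue points. A ball around a blue point that reaches a second blue point also contains the red points.
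\end{proof}

This example also defeats unweighted learning. Draw $n$ examples uniformly from such a set with $n^2$ points of each color. All queries outside the sample then rank the examples by distance in the same way. Hence nearest neighbor voting with any number of neighbors, and the NN rule on any relabeled subset, have error at least $\frac12(1-\frac1n)$.

For normalized data, Theorem~\ref{thm:main}(ii) has a converse: a robust classifier of bounded size exists only on separated samples.

\begin{lemma}\label{lem:converse}
Let $S$ lie on the sphere of radius $1/2$ about the origin, with enemies at distance at least $\delta$, and let $0<\eps\le1$. If a weighted subset of size $m$ is $\eps$-robust on $S'\subseteq S$, then $S'$ is $(1,\eps\delta/(3\sqrt m),\delta)$-separated.
\end{lemma}

\begin{proof}
Let $x,y\in S'$ be enemies, named so that the weighted distance from $x$ to $T$ is at most that from $y$. Let $p$ be a nearest prototype of $x$. Then $p$ is not $\eps$-nearest to $y$, so $\|y-p\|>(1+\eps)\|x-p\|$. It follows that
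\[
\ip{2p}{x-y}=\|y-p\|^2-\|x-p\|^2\ge\frac{\eps}{2+\eps}\big(\|y-p\|+\|x-p\|\big)^2\ge\frac{\eps\delta}3\|x-y\| .
\]
Take $M=\frac4m\sum_{p\in T}pp^\top$, which has trace $1$.
\end{proof}

\subsection{Learning bounds}

We need a version of the generalization bound of \citet{GSW} that allows errors and relabeling. For a list $T$ of points, let $\mathcal H_T$ be the class of WNN classifiers obtained by giving these points arbitrary weights and arbitrary binary labels.

\begin{lemma}\label{lem:vc}
The class $\mathcal H_T$ has VC dimension at most $|T|$. Moreover, with probability at least $1-1/n$ over an i.i.d.\ binary sample $S$ of size $n\ge4$, every $T\subseteq S$ and $h\in\mathcal H_T$ satisfy
\[
\err(h)\le\emperr(h)+C\sqrt{\frac{|T|\ln n}n},\qquad\text{and}\qquad\err(h)\le\frac{C|T|\ln n}n\ \text{ if }\ \emperr(h)=0 .
\]
\end{lemma}

\begin{proof}
Let $T=(p_1,\dots,p_m)$, with ties broken toward smaller indices. Suppose that a finite set $Z$ is shattered, and fix one classifier for each labeling of $Z$. In each of them, multiply $w(p_i)$ by $1-i\zeta$ for a sufficiently small $\zeta>0$. This preserves the labeling and gives every $z\in Z\setminus T$ a unique nearest prototype. For a sufficiently large common exponent $j$, each of these finitely many classifiers satisfies
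\[
h(z)=\sign\sum_{i=1}^m l(p_i)\,w(p_i)^j\,\|z-p_i\|^{-j},\qquad z\in Z\setminus T .
\]
Map $z\in Z\setminus T$ to the vector $(\|z-p_i\|^{-j})_i$, and map $z\in Z\cap T$ to $e_i$, where $i$ is the first index with $p_i=z$. The images are shattered by homogeneous halfspaces of $\R^m$, so $|Z|\le m$.

The error bounds are trivial for $|T|>n/2$. Otherwise fix the $m$ indices of $T$ and condition on those examples. Apply the VC bounds to the other $n-m$ examples with $\alpha=n^{-m-2}$, and take a union bound over the indices and over $m$. Leaving out $m$ examples changes the empirical error by at most $m/n$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $\gamma\le1/10$ and all sufficiently large $n$, there is an $n$-point sample of linear margin $\gamma$ in dimension $O(\log n)$, with all distances in $[1/3,1]$, such that $W(S)\ge c\,n^{1-C\gamma^2}/\ln n$.
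\item For every $\gamma\le1$ and $\delta\le1/4$, there is a $(1,\gamma,\delta)$-separated binary sample of $n\ge(2\delta)^{-1/(2\gamma^2)}$ points such that $W(S)>n/10$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:main} with $\delta=1/3$, up to the constant multiplying $\gamma^2$. Part (ii) accounts for the logarithm: if $W(S)\le An^{1-\beta'}$ holds for all $(1,\gamma,\delta)$-separated samples of all sizes, then $\beta'\le2\ln(10A)\,\gamma^2/\ln\frac1{2\delta}$.

\begin{proof}
For (i), we add random irrelevant coordinates to the label. We then show that, whatever the weights, a slightly shrunken copy of each cell is classified by these coordinates alone.

Let $N=\lceil1350\ln n\rceil$, and let $\mu$ be the uniform probability measure on the cube $[0,N^{-1/2}]^N$. Draw $n$ independent points $x_i=(l_i\gamma/2,z_i)$, where $z_i\sim\mu$ and the label $l_i$ is an independent uniform sign. For independent $z,z'\sim\mu$, the quantity $\|z-z'\|^2$ is an average of $N$ independent $[0,1]$-valued variables of mean $1/6$. By Hoeffding's inequality, it lies outside $J=[\frac2{15},\frac15]$ with probability at most $2e^{-N/450}\le2n^{-3}$. Let
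\[
U=\{z\text{ in the cube}:\ \|z-z_i\|^2\in J\text{ for all }i\} .
\]
By a union bound and Markov's inequality, the following hold together with probability $1-o(1)$: we have $\|z_i-z_j\|^2\in J$ for all $i\ne j$, we have $\mu(U)\ge1/2$, and the conclusion of Lemma~\ref{lem:vc} is valid. Fix such a sample. It has the required margin and distances.

Take any weighted subset, and write $\omega_i=w(x_i)^2$ for its prototypes. Partition $U$ into sets $U_i$ according to the first prototype minimizing $\|z-z_i\|^2/\omega_i$. Put $\lambda=25\gamma^2\le1/4$. For $z\in U_i$ let $z'=(1-\lambda)z+\lambda z_i$, which lies in the cube. We claim that $x_i$ is the unique nearest prototype of both points $(\pm\gamma/2,z')$.

Let $x_j$ be another prototype, and put $A=\|z-z_i\|^2$, $B=\|z-z_j\|^2$ and $H=\|z_i-z_j\|^2$. These numbers lie in $J$, so both $H$ and $B+H-A$ are at least $1/15$. Therefore
\[
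\|z'-z_j\|^2=(1-\lambda)^2B+\lambda(1-\lambda)(B+H-A)+\lambda^2H\ge(1-\lambda)^2B+\frac\lambda{15} .
\]
Also $\|z'-z_i\|^2=(1-\lambda)^2A$. From $A/\omega_i\le B/\omega_j$ and $B/A\le3/2$ we get $1/\omega_i\le3/(2\omega_j)$. Since $\lambda/15>3\gamma^2/2$,
\[
\frac{\|z'-z_i\|^2+\gamma^2}{\omega_i}\le\frac{(1-\lambda)^2B+3\gamma^2/2}{\omega_j}<\frac{\|z'-z_j\|^2}{\omega_j} ,
\]
which proves the claim.

By the claim, the sets $(1-\lambda)U_i+\lambda z_i$ are disjoint. Their total measure is $(1-\lambda)^N\mu(U)$, and for each $z'$ in their union, one of the points $(\pm\gamma/2,z')$ is misclassified. So every weighted subset has true error at least $\frac14(1-\lambda)^N\ge\frac14n^{-C\gamma^2}$. A smallest consistent one has true error at most $CW(S)\ln n/n$, and (i) follows.

For (ii), let $N=\lfloor\gamma^{-2}\rfloor\ge1/(2\gamma^2)$. Let $S$ be a maximal set of points at mutual distance at least $\delta$ in a ball of radius $1/2$ in $\R^N$. The $\delta$-balls around $S$ cover this ball, so $n\ge(2\delta)^{-N}$. Every labeling of $S$ is $(1,\gamma,\delta)$-separated, with $M=I/N$. We may assume that $m=\lfloor n/10\rfloor\ge1$. By Lemma~\ref{lem:repair}, a labeling with $W(S)\le m$ has a consistent weighted subset of size exactly $m$. By Lemma~\ref{lem:vc}, the number of such labelings is at most
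\[
\binom nm\Big(\frac{en}m\Big)^m\le\Big(\frac{en}m\Big)^{2m}\le(10e)^{n/5}<2^n. \qedhere
\]
\end{proof}

\section{Balanced algorithm for WNN, and its properties}\label{sec:alg}

In this section we prove Theorem~\ref{thm:main}. The idea is to construct a random walk on $S$ whose steps are short in every fixed direction, and then to choose random weights so that passing from a point to its nearest prototype imitates one step of the walk.

\subsection{Algorithm}

Fix $\delta$ and an integer $a\ge1$. Put $\tau=4a/\delta^2$ and $\kappa=2(4/\delta)^{2a}$, and define
\[
\phi(u)=\frac1{(a-1)!}\int_0^\tau t^{a-1}e^{-tu}\,dt,\qquad K(x,y)=\phi(\|x-y\|^2) .
\]
The kernel $K$ is a mixture of Gaussian kernels. It is also close to a power of the distance, which makes it compatible with multiplicative weights. Indeed, for $u>0$ we have $\phi(u)=u^{-a}\,\PROB\{G\le\tau u\}$, where $G$ is a sum of $a$ independent standard exponential variables. By Markov's inequality,
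\begin{equation}\label{eq:power}
u^a\phi(u)\le1\ \text{ for all }u\ge0,\qquad u^a\phi(u)\ge\tfrac12\ \text{ for }u\ge\delta^2/2 .
\end{equation}
Since $\phi$ is decreasing and $\phi(0)=\tau^a/a!\le(4e/\delta^2)^a$, we also have
\begin{equation}\label{eq:range}
\tfrac12\le K(x,y)\le\tfrac\kappa2,\qquad x,y\in S .
\end{equation}

For $b:S\to(0,\infty)$, let $r_x=b(x)\sum_{y\in S}K(x,y)b(y)$ be the row sums of the scaled kernel. Algorithm~\ref{alg:main} brings all row sums close to $1$, draws random weights, and keeps the heaviest points.

\begin{algorithm}[ht]
\caption{Balanced random weights}\label{alg:main}
\begin{algorithmic}
\State Input: Unlabeled point set $S$, parameters $\delta$ and $a$
\State $b(x)\gets(n\kappa/2)^{-1/2}$ for all $x\in S$
\While{some $x\in S$ has $r_x\notin[1/2,2]$}
  \State $b(x)\gets b(x)/\sqrt{r_x}$
\EndWhile
\State For each $p\in S$, independently draw an exponential variable $s(p)$ of rate $b(p)$
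\State $T\gets\{p\in S: s(p)\le\kappa\min_{q\in S}s(q)\}$
\State $w(p)\gets s(p)^{-1/(2a)}$ for all $p\in T$
\State return $T,w$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:time}
Given the distances, Algorithm~\ref{alg:main} uses $O(n^2\ln\kappa)$ real operations, and $\EXP|T|\le\kappa$.
\end{lemma}

\begin{proof}
Consider the potential $\Phi(b)=\frac12\sum_{x,y}b(x)b(y)K(x,y)-\sum_x\ln b(x)$. Since $K(x,x)b(x)^2\le r_x$, multiplying $b(x)$ by $\lambda$ changes $\Phi$ by
\[
(\lambda-1)r_x+\tfrac12(\lambda-1)^2K(x,x)b(x)^2-\ln\lambda\le\tfrac12(\lambda^2-1)r_x-\ln\lambda .
\]
For $\lambda=r_x^{-1/2}$ the right side is $-\frac12(r_x-1-\ln r_x)$, which is below $-1/11$ when $r_x\notin[1/2,2]$. By \eqref{eq:range}, initially $\Phi\le\frac n2+\frac n2\ln\frac{n\kappa}2$. If $\bar b$ is the mean of $b$, then \eqref{eq:range} and Jensen's inequality give, at all times,
\[
\Phi\ge\tfrac14n^2\bar b^2-n\ln\bar b\ge\tfrac n2+\tfrac n2\ln\tfrac n2 .
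\]
So there are $O(n\ln\kappa)$ iterations, and each updates the row sums in $O(n)$ operations. An entry of $K$ takes $O(a)=O(\ln\kappa)$ operations, since $\PROB\{G\le v\}=1-e^{-v}\sum_{j<a}v^j/j!$.

For the size, condition on the minimum $s_0$ of $s$ and on the point attaining it. For every other $p$, the variable $s(p)-s_0$ is exponential of rate $b(p)$, so $p\in T$ with probability at most $b(p)(\kappa-1)s_0$. As $\EXP s_0=1/\sum_pb(p)$, we get $\EXP|T|\le1+(\kappa-1)$.
\end{proof}

\subsection{Condensing guarantee}

The central property of the algorithm does not involve labels. Note that $M$, $\gamma$ and $\eps$ below are not inputs to the algorithm.

\begin{theorem}\label{thm:thin}
Run Algorithm~\ref{alg:main} on any $n$-point set $S$ of diameter at most $1$. Let $0\preceq M\preceq I$ with $\tr M\le k$, and let $0\le\eps\le1$. Call $x\in S$ \emph{bad} if it has an $\eps$-nearest prototype $p$ such that $x,p$ is $(M,\gamma,\delta)$-split. Then the expected number of bad points is at most
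\[
8\cdot2^{k/2}(1+\eps)^{2a}e^{-a\gamma^2/2}\,n .
\]
\end{theorem}

The dimension disappears in the following inequality, which holds for arbitrary points and masses.

\begin{lemma}\label{lem:dom}
Let $M$ be as in Theorem~\ref{thm:thin}. For every $b:S\to(0,\infty)$,
\[
\sum_{x,y\in S}b(x)b(y)\,\phi\big(\|x-y\|^2-\tfrac12\|x-y\|_M^2\big)\le2^{k/2}\sum_{x,y\in S}b(x)b(y)K(x,y) .
\]
\end{lemma}

\begin{proof}
Fix $t>0$, and for $v\in\R^N$ let $Z(v)=\sum_{x,y}b(x)b(y)e^{-t\|x-y-v\|^2}$. The Gaussian kernel is positive semidefinite, so $e^{-t\|x-y\|^2}=\ip{\Psi(x)}{\Psi(y)}$ for some map $\Psi$ from $\R^N$ to a Hilbert space. Then $Z(v)$ is the inner product of $\sum_xb(x)\Psi(x)$ and $\sum_yb(y)\Psi(y+v)$. Both vectors have squared norm $Z(0)$, and hence $Z(v)\le Z(0)$. Expanding the square, this reads
\begin{equation}\label{eq:subg}
\sum_{x,y}b(x)b(y)e^{-t\|x-y\|^2}e^{2t\ip{x-y}v}\le e^{t\|v\|^2}Z(0) .
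\end{equation}
Now let $v$ be a centered Gaussian vector of covariance $M/(4t)$, and let $\mu_i\in[0,1]$ be the eigenvalues of $M$. Using $1-\mu_i/2\ge2^{-\mu_i}$, we have
\[
\EXP e^{2t\ip{x-y}v}=e^{t\|x-y\|_M^2/2},\qquad\EXP e^{t\|v\|^2}=\prod_i(1-\mu_i/2)^{-1/2}\le2^{k/2} .
\]
Take expectations in \eqref{eq:subg}, multiply by $t^{a-1}/(a-1)!$, and integrate over $t\in(0,\tau]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $b$ be the scaling at the end of the loop. Write $D_{xy}=\|x-y\|^2$, and let $B_x$ be the set of $y\in S$ such that $x,y$ is split. For $y\in B_x$,
\[
\tfrac12\delta^2\le\tfrac12D_{xy}\le D_{xy}-\tfrac12\|x-y\|_M^2\le e^{-\gamma^2/2}D_{xy} .
\]
By \eqref{eq:power}, therefore, $\phi(D_{xy}-\frac12\|x-y\|_M^2)\ge\frac12e^{a\gamma^2/2}D_{xy}^{-a}$. Since $\sum_xr_x\le2n$, Lemma~\ref{lem:dom} gives
\begin{equation}\label{eq:mass}
\sum_{x\in S}\sum_{y\in B_x}b(x)b(y)D_{xy}^{-a}\le4\cdot2^{k/2}e^{-a\gamma^2/2}\,n .
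\end{equation}

Now fix $x\in S$. The weighted distance from $x$ to $p\in T$, raised to the power $2a$, is $s(p)D_{xp}^a$. For $p\in S$ define
\[
\rho(p)=\begin{cases}(1+\eps)^{2a}D_{xp}^{-a},&p\in B_x,\\ K(x,p),&p\notin B_x.\end{cases}
\]
By \eqref{eq:power} and \eqref{eq:range}, and since $D_{xp}\ge\delta^2$ on $B_x$, we have $\frac12\le K(x,p)\le\rho(p)\le\frac\kappa2$. Let $p^*$ minimize $s(p)/\rho(p)$ over all of $S$; it is almost surely unique. Any two values of $\rho$ are within a factor $\kappa$, so $s(p^*)\le\kappa\min s$. That is, $p^*\in T$.

Suppose that $p^*\notin B_x$. Then by \eqref{eq:power}, every $q\in B_x$ satisfies
\[
s(p^*)D_{xp^*}^a\le\frac{s(p^*)}{\rho(p^*)}<\frac{s(q)}{\rho(q)}=\frac{s(q)D_{xq}^a}{(1+\eps)^{2a}} .
\]
So no point of $B_x$ is $\eps$-nearest to $x$, and $x$ is not bad. The variables $s(p)/\rho(p)$ are independent exponentials of rates $b(p)\rho(p)$, whose total rate is at least $r_x/b(x)\ge1/(2b(x))$. Hence
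\[
\PROB\{x\text{ is bad}\}\le\PROB\{p^*\in B_x\}=\frac{\sum_{p\in B_x}b(p)\rho(p)}{\sum_{p\in S}b(p)\rho(p)}\le2(1+\eps)^{2a}\sum_{p\in B_x}b(x)b(p)D_{xp}^{-a} .
\]
Sum over $x$ and apply \eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ witness the separation. All pairs of enemies are split, so the output of Algorithm~\ref{alg:main} is $\eps$-robust at every point that is not bad.

For (i), take $\eps=0$ and
\begin{equation}\label{eq:a}
a=\Big\lfloor\frac{\ln n}{4\ln(4/\delta)}\Big\rfloor,\qquad\text{so that}\qquad\kappa\le2\sqrt n\quad\text{and}\quad e^{-a\gamma^2/2}\le\sqrt e\,n^{-\beta} .
\end{equation}
If $a=0$, then $n^\beta\le\sqrt e$ and we return all of $S$. Otherwise we run Algorithm~\ref{alg:main}, and use Lemma~\ref{lem:repair} to add every point at which its output is not correct. The result is consistent. By Lemma~\ref{lem:time} and Theorem~\ref{thm:thin}, it is found in $O(n^2\log n)$ operations, and its expected size is at most
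\[
2\sqrt n+8\sqrt e\cdot2^{k/2}n^{1-\beta}\le16\cdot2^{k/2}n^{1-\beta} .
\]

For (ii), take $\eps=\gamma^2/8$ and $a=\lceil4\gamma^{-2}\ln(24\cdot2^{k/2}/\alpha)\rceil$. The expected number of bad points is at most $8\cdot2^{k/2}e^{-a\gamma^2/4}n\le\alpha n/3$. By Markov's inequality, with probability at least $1/3$ there are at most $\alpha n$ bad points and $|T|\le3\kappa=6(4/\delta)^{2a}$.
\end{proof}

\subsection{Bayes Consistency}

We now allow noise. Let $(x_i,y_i)$, $i\le n$, be i.i.d.\ copies of a pair $(X,Y)$, where $Y=\pm1$ and $X$ lies in a set $\mathcal X\subset\R^N$ of diameter at most $1$. Let $\eta(x)=\PROB\{Y=1\mid X=x\}$, and let $R^*$ be the Bayes error. To define the classifier $h_\delta$, run Algorithm~\ref{alg:main} with $a$ as in \eqref{eq:a}, and give each prototype the majority label of the examples nearest to it. (If $a=0$, let $h_\delta$ be constant.) This classifier stores at most $2\sqrt n$ points in expectation.

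\begin{theorem}\label{thm:bayes}
Let $0\preceq M\preceq I$. The following hold in every dimension, for all $n\ge C$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\tr M\le k$, and let $f:\mathcal X\to\R$ satisfy $|f(x)-f(x')|\le\|x-x'\|_M$. Then for every distribution,
\[
\EXP\,\err(h_\gamma)\le\PROB\{Yf(X)<\gamma\}+C\,2^{k/2}\,n^{-\gamma^2/(8\ln(4/\gamma))} .
\]
\item Let $\tr M\le1$, and suppose that $|\eta(x)-\eta(x')|\le L\|x-x'\|_M$ on $\mathcal X$, where $L\ge1$. Then for $\delta=1/\sqrt{\ln n}$,
\[
\EXP\,\err(h_\delta)\le R^*+CL\sqrt{\frac{\ln\ln n}{\ln n}} .
\]
\item For every learning rule, some distribution as in (ii), with $L=1$, forces expected error at least $R^*+c/\sqrt{\ln n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $a\ge1$: otherwise (i) is trivial, and in (ii) this holds for $n\ge C$. Let $p_i$ be the nearest prototype of $x_i$. Majority voting minimizes the empirical error over all labelings of $T$. So by Lemma~\ref{lem:vc} and Jensen's inequality, every $g:\mathcal X\to\{\pm1\}$ satisfies
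\begin{equation}\label{eq:vote}
\EXP\,\err(h_\delta)\le\frac1n\sum_i\PROB\{g(p_i)\ne y_i\}+Cn^{-1/4}\sqrt{\ln n} .
\end{equation}
If $\delta\le u\le1$, then a pair with $\|x-x'\|_M\ge u$ is $(M,u,\delta)$-split. Applying Theorem~\ref{thm:thin} conditionally on the points, we get
\begin{equation}\label{eq:tail}
\frac1n\sum_i\PROB\{\|x_i-p_i\|_M\ge u\}\le8\cdot2^{\tr M/2}e^{-au^2/2},\qquad\delta\le u\le1 .
\end{equation}

For (i), take $g=\sign f$, with $\sign0=1$. If $g(p_i)\ne y_i$, then either $y_if(x_i)<\gamma$, or $\|x_i-p_i\|_M\ge|f(x_i)-f(p_i)|\ge\gamma$. Apply \eqref{eq:tail} with $u=\delta=\gamma$, and then \eqref{eq:a}. The last term of \eqref{eq:vote} is absorbed, since $\gamma^2/(8\ln(4/\gamma))<1/8$.

For (ii), take the Bayes classifier $g=\sign(\eta-\frac12)$. Algorithm~\ref{alg:main} ignores the labels, so given the points and the weights, $y_i=1$ with probability $\eta(x_i)$. If $g(p_i)\ne g(x_i)$, then $|2\eta(x_i)-1|\le2|\eta(x_i)-\eta(p_i)|$. Therefore
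\[
\PROB\{g(p_i)\ne y_i\}\le R^*+2L\,\EXP\|x_i-p_i\|_M .
\]
Integrating \eqref{eq:tail} over $u$ gives $\frac1n\sum_i\EXP\|x_i-p_i\|_M\le\delta+8\sqrt{\pi/a}$. Since $a\ge c\ln n/\ln\ln n$, the claim follows from \eqref{eq:vote}.

For (iii), a random choice and Hoeffding's inequality give $2n$ points of $\{0,N^{-1/2}\}^N$ at mutual distance at least $1/2$, with $N=O(\ln n)$. Let $X$ be uniform on these points, and let $\eta=\frac12\pm\frac1{4\sqrt N}$ with independent random signs. The condition of (ii) holds with $M=I/N$ and $L=1$. With probability at least $1/2$ the query is not in the sample. Any rule then disagrees with the Bayes classifier with probability $1/2$, at excess cost $1/(2\sqrt N)$. So for some choice of signs, the expected excess error is at least $1/(8\sqrt N)$.
\end{proof}

The distribution described after Lemma~\ref{lem:hub} satisfies (ii) with $L=2$ and $R^*=0$. Thus the unweighted rules considered there have no uniform rate at all over this class.

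\section{Other norms}\label{sec:lp}

We now measure distances in the $\ell_p$ norm, and let $q$ be the conjugate exponent. A binary sample of $\ell_p$ diameter at most $1$ has linear margin $\gamma$ if some $\theta$ with $\|\theta\|_q\le1$ satisfies $\ip\theta{x-y}\ge\gamma$ for all positive $x$ and negative $y$.

\begin{theorem}\label{thm:lp}
If $1<p\le2$, then there is $c_p>0$ such that every $n$-point sample of linear margin $\gamma$ in $\ell_p^N$ has $W(S)\le23\,n^{1-c_p\gamma^q/\ln(4/\gamma)}$.

If $p=1$ or $2<p\le\infty$, then there is $\gamma_p>0$ such that for every even $n$, some $n$-point sample of linear margin $\gamma_p$ in $\ell_p$ has $W(S)>n/2$.
\end{theorem}

\begin{proof}
The case $p=2$ is Theorem~\ref{thm:main}, so let $1<p<2$. We use the embedding of \citet{Sch}. By a change of variables, there is $A_p>0$ such that
\[
|u|^p=A_p\int_0^\infty|e^{i\xi u}-1|^2\,\xi^{-1-p}\,d\xi,\qquad u\in\R .
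\]
Put $F(x)(j,\xi)=e^{i\xi x_j}-1$. We view $F(x)$ as an element of the complex $L^2$ space of counting measure on $j$ times $A_p\xi^{-1-p}d\xi$, regarded as a real Hilbert space. Then $\|F(x)-F(y)\|=\|x-y\|_p^{p/2}$. Raising all distances and weights to a common positive power does not change the WNN rule, so $W(S)=W(F(S))$. By Theorem~\ref{thm:main}, it suffices to show that $F(S)$ has linear margin at least $c_p'\gamma^{q/2}$ for some $c_p'>0$.

Translate $S$ to contain the origin, so that $\|x\|_p\le1$ on $S$. Let $\psi(u)=\frac23\int_1^2\sin(\xi u)\,d\xi$. From $|\sin v-v|\le2|v|^p$ we get $|\psi(u)-u|\le4|u|^p$. Considering only the indices with $\theta_j\ne0$, define
\[
h_j=\Big(\frac{16|\theta_j|}\gamma\Big)^{1/(p-1)},\qquad f(x)=\sum_j\theta_jh_j\,\psi(x_j/h_j) .
\]
For $x\in S$ we have $|f(x)-\ip\theta x|\le4\sum_j|\theta_j|h_j^{1-p}|x_j|^p\le\gamma/4$. So $f(x)-f(y)\ge\gamma/2$ for positive $x$ and negative $y$. Moreover, $h\psi(u/h)=\frac23h^2\int_{1/h}^{2/h}\sin(\xi u)\,d\xi$. Hence $f(x)=\ip g{F(x)}$, where
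\[
g(j,\xi)=\frac{2i}{3A_p}\,\theta_jh_j^2\,\xi^{1+p}\quad\text{for }\xi\in[1/h_j,2/h_j],
\]
and $g=0$ elsewhere. Since $(2-p)/(p-1)=q-2$, for a constant $C_p$ we have
\[
\|g\|^2=C_p\sum_j\theta_j^2h_j^{2-p}=C_p(16/\gamma)^{q-2}\sum_j|\theta_j|^q\le C_p(16/\gamma)^{q-2} .
\]
Thus $F(S)$ has linear margin at least $\gamma/(2\|g\|)\ge c_p'\gamma^{q/2}$.

For the second statement, we construct two classes of $n/2$ points in which no distance between enemies exceeds any distance within a class. This suffices. Indeed, let $z$ be a heaviest prototype, and let $x\notin T$ be an enemy of $z$. In weighted distance, no prototype with label $l(x)$ is closer to $x$ than $z$ is, so $(T,w)$ is not correct at $x$. Hence a consistent $T$ contains $z$ and all of its enemies.

For $p=1$, take the points $e_j/2$ and label half of them positive. All distances equal $1$, and the vector of labels gives margin $1$. For $p>2$, let $u_1,\dots,u_{n/2}$ be distinct rows of a Hadamard matrix, scaled to unit $\ell_p$ norm. Take positive points $\frac12(t,u_j,0)$ and negative points $\frac12(0,0,u_j)$, where $t>0$ is a scalar. Distances within a class equal $2^{-1/p}$. Distances between enemies equal $\frac12\|(t,1,1)\|_p$, which tends to $2^{1/p-1}<2^{-1/p}$ as $t\to0$. So a small $t$ depending only on $p$ works, with $\gamma_p=t/2$.
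\end{proof}

\section{Conclusions}

With one weight per prototype, margin can replace dimension in nearest neighbor condensing and learning. Without weights it cannot. Our guarantees are worst-case, and take effect only when $\ln n$ exceeds a constant multiple of $\gamma^{-2}\ln(4/\delta)$. Theorem~\ref{thm:lower}(ii) shows that this threshold is inherent for general separated samples with $\delta\le1/4$.

One gap remains. If only a linear margin $\gamma$ is assumed, then as $n\to\infty$ the best saving in the exponent lies between $c\gamma^2/\ln(4/\gamma)$ and $C\gamma^2$. We do not know whether the logarithm is needed in that case.

\end{document}
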